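\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{{\large\textbf{THE RAO AND PLOTKIN BOUNDS FOR MIXTURES OF PRIME ALPHABETS}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small\textbf{Abstract.} Fix a finite set $P$ of primes. By Rao's bound, an orthogonal array of strength two with $k_p$ columns over an alphabet of size $p$, for $p\in P$, has at least $1+\sum_p(p-1)k_p$ rows. We prove that this bound is asymptotically tight, uniformly in the numbers $k_p$. If $2\in P$, it is attained exactly by arrays that mix the alphabets in proportions arbitrarily close to any prescribed ones. These arrays give mixed codes that meet the Plotkin bound, again in nearly any proportions. In particular, they determine the maximum size $N(n_2,n_3,d)$ of a mixed binary/ternary code for an explicit two-parameter family. The main ingredient is the existence of Butson Hadamard matrices of one common order for all primes in $P$.}\\

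\noindent\textbf{Key words:} mixed code, orthogonal array, Rao bound, Plotkin bound, Butson matrix\\
\noindent\textbf{MSC 2020:} 05B15, 94B65, 05B20

\section{Introduction}

Write $\Z_+$ for the nonnegative integers and $[m]=\{1,\dots,m\}$. Throughout, $P$ is a finite nonempty set of primes. A \textit{$P$-number} is a positive integer all of whose prime factors lie in $P$.

For $n\in\Z_+^P$, a \textit{mixed code} of type $n$ is a subset of $\prod_{p\in P}[p]^{n_p}$. Let $N(n,d)$ be the largest size of such a code with minimum Hamming distance at least $d$. For $P=\{2,3\}$ this is the number $N(n_2,n_3,d)$ studied in \cite{brouwer,litjens}. Put $D(n)=\sum_p(1-1/p)n_p$. The \textit{Plotkin bound} reads
\begin{equation}\label{eq:plotkin}
N(n,d)\le \frac{d}{d-D(n)}\qquad\text{if } d>D(n).
\end{equation}

The objects dual to codes are orthogonal arrays. For $k\in\Z_+^P$, an \textit{array} of type $k$ is a matrix that has, for each $p\in P$, exactly $k_p$ columns over an alphabet of size $p$. We require that the entries of a uniformly random row are uniformly distributed and pairwise independent. Thus all our arrays have strength two. Let $M(k)$ be the least number of rows of an array of type $k$. \textit{Rao's bound} \cite{rao} reads
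\begin{equation}\label{eq:rao}
M(k)\ge R(k):=1+\sum_{p\in P}(p-1)k_p .
\end{equation}
An array with exactly $R(k)$ rows is \textit{saturated}.

Over a single prime alphabet, linear algebra gives equality in both bounds infinitely often. A mixture of alphabets has no common field, and one may expect this to cost a constant factor. We show that it does not.

\begin{theorem}\label{thm:rao}
For every fixed finite set $P$ of primes, $M(k)/R(k)\to1$ as $R(k)\to\infty$, uniformly in $k\in\Z_+^P$.
\end{theorem}

So no refinement of (\ref{eq:rao}), by linear programming, semidefinite programming or divisibility, can asymptotically gain a constant factor for any mixture of prime alphabets. Theorem \ref{thm:rao} follows from an exact statement.

\begin{theorem}\label{thm:saturated}
Let $2\in P$ and $\varepsilon>0$. There is a positive integer $c$ with the following property. For every $P$-number $s$ and every probability vector $\alpha$ on $P$, there is a saturated array with $M=cs$ rows whose type $k$ satisfies
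\[
|(p-1)k_p/M-\alpha_p|\le\varepsilon\qquad\text{for all }p\in P.
\]
\end{theorem}

Saturated arrays yield optimal codes.

\begin{theorem}\label{thm:codes}
Let $2\in P$ and $\varepsilon>0$. There is a positive integer $c$ with the following property. For every $P$-number $s$ and every probability vector $\gamma$ on $P$, there is a type $n$ with $|n_p/\sum_{\ell} n_\ell-\gamma_p|\le\varepsilon$ for all $p$, such that $d=cs$ satisfies
\[
d=D(n)+1\qquad\text{and}\qquad N(n,d)=d .
\]
That is, equality holds in (\ref{eq:plotkin}).
\end{theorem}

The proof has two parts. A saturated array amounts to an orthogonal basis of $\C^M$ that consists of vectors of roots of unity and is closed under nontrivial entrywise powers. In Section \ref{sec:reduction} we cut $\C^M$ into many small orthogonal subspaces, each of which can be given to any prime we like. For this we need a single order $m>1$ in which complex Hadamard matrices over the $p$-th roots of unity exist for all $p\in P$. For $P=\{2,3\}$ one can take $m=12$. In Section \ref{sec:common} we construct such orders for every $P$. Section \ref{sec:codes} contains the application to codes and a table.

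Three restrictions should be noted. The alphabet sizes are primes; we do not treat higher prime powers or sizes such as $6$. The constants $c$ are very large. Finally, Theorem \ref{thm:codes} concerns special lengths, and the excess $d-D(n)=1$ in it cannot be lowered at will (Proposition \ref{prop:rankin}).

\subsection{Comparison with earlier results}

Brouwer, H\"am\"al\"ainen, \"Osterg{\aa}rd and Sloane \cite{brouwer} set up the linear programming bound for binary/ternary codes. Litjens \cite{litjens} sharpened it by semidefinite programming and observed that the method applies to any mixture of alphabets. Further bounds for general mixtures are in \cite{yehezkeally}. The linear program for mixed arrays is due to Sloane and Stufken \cite{sloane}. Our results exhibit a range in which these methods cannot improve on the elementary bounds.

The standard source of mixed arrays is the difference matrix method of Wang and Wu \cite{wang}; see \cite[Chapter 9]{hedayat}. Necessary conditions for saturated mixed arrays were found by Mukerjee and Wu \cite{mukerjee}. The difference matrix method offers only limited control of the proportions. To illustrate this, let $\beta=2k_3/M$ be the ternary share of a saturated binary/ternary array. The usual doubling step replaces $\beta$ by $\beta/2$, and the usual tripling step replaces it by $(2+\beta)/3$. Neither produces a share between $1/2$ and $2/3$. We know of no earlier proof of Theorem \ref{thm:rao} or \ref{thm:saturated}, even for $P=\{2,3\}$. The description of arrays by orthogonal decompositions is well known; see for instance \cite{zhang}.

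The asymptotic existence theorems of Seberry Wallis \cite{seberry} and of de Launey and Dawson \cite{delauneydawson} handle one prime at a time. They multiply a given order by a power of $p$ that grows with that order. Hence they do not by themselves serve two odd primes at once, since each of the two prime powers would have to be large in terms of the other. We break this circle by showing that a bounded extra factor suffices for all powers of another prime. The rank-one blocks used for this go back to Kharaghani \cite{kharaghani}. The recursion is of the kind that Turyn \cite{turyn} and Mukhopadhyay \cite{mukhopadhyay} used for real matrices; related families of generalised Hadamard matrices are surveyed in \cite{delauney}.

\section{Preliminaries on Butson matrices}\label{sec:prelim}

Let $p$ be a prime. A \textit{$p$-vector} or \textit{$p$-matrix} is a vector or matrix whose entries are complex $p$-th roots of unity. We write $v^j$ for the entrywise $j$-th power of a vector $v$. Further, $\one$ is the all-one vector, $J$ is the all-one matrix, and $A^*$ is the conjugate transpose of $A$.

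A \textit{Butson matrix} of order $m$ for $p$ is an $m\times m$ $p$-matrix $H$ with $H^*H=mI$ \cite{butson}. For $p=2$ this is a Hadamard matrix. Let $\DD_p$ be the set of orders of Butson matrices for $p$. It contains $1$ and $p$, and Kronecker products show that it is closed under multiplication. After scaling its rows, a Butson matrix has first column $\one$; we then call it \textit{normalized}.

For $1\le j<p$, the map $\zeta\mapsto\zeta^j$ on the $p$-th roots of unity extends to an automorphism of the cyclotomic field that commutes with complex conjugation. Consequently,
\begin{equation}\label{eq:galois}
\text{if the $p$-vectors $v,w$ are orthogonal, then so are $v^j,w^j$, for $1\le j<p$.}
\end{equation}

We use two known existence results.

\begin{theorem}[Seberry Wallis \cite{seberry}]\label{thm:seberry}
For every positive integer $r$, we have $2^ar\in\DD_2$ for all sufficiently large $a$.
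\end{theorem}

\begin{theorem}[cf.\ de Launey and Dawson \cite{delauneydawson}]\label{thm:dld}
If $p$ is an odd prime and $h\in\DD_2$, then $hp^{b}\in\DD_p$ for all $b\ge2h$.
\end{theorem}

A short proof of Theorem \ref{thm:dld} in this form is given in the appendix. We need both results only through the following consequence.

\begin{lemma}\label{lem:multiplier}
For every prime $p$ and every finite set $T$ of positive integers, there is a number $u=2^ap^b$ such that $ru\in\DD_p$ for all $r\in T$.
\end{lemma}

\begin{proof}
Choose $a$ with $2^ar\in\DD_2$ for all $r\in T$. Take $b=0$ if $p=2$, and $b=2^{a+1}\max T$ otherwise.
\end{proof}

\subsection{Arrays as orthogonal bases}

We identify an alphabet of size $p$ with the $p$-th roots of unity. A \textit{column} is a $p$-vector together with its prime $p$.

\begin{defn}
Let $W$ be a subspace of $\C^M$. A set of columns \textit{fills} $W$ if the vectors $v^j$, where $(v,p)$ runs over the set and $1\le j<p$, form an orthogonal basis of $W$.
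\end{defn}

\begin{lemma}\label{lem:fill}
Suppose that a set of columns fills $\C^M$ and contains the column $(\one,2)$. Then the other columns form a saturated array with $M$ rows. Moreover, for any two distinct rows $x,y$ of this array,
\begin{equation}\label{eq:equidistant}
\sum_{(v,p)\,:\,v_x\ne v_y}p=M .
\end{equation}
\end{lemma}

\begin{proof}
Let $(v,p)$ and $(w,\ell)$ be distinct columns other than $(\one,2)$. For $0\le i<p$ and $0\le j<\ell$, not both zero, the vectors $v^i$ and $w^j$ are orthogonal. Hence all nontrivial Fourier coefficients of the joint distribution of the two columns vanish, and this distribution is uniform. In the same way each single column is uniform. Counting basis vectors gives $M=1+\sum(p-1)$, where sums from now on run over the columns of the array.

The $M$ basis vectors are orthogonal and have equal norms. So the square matrix that they form also has orthogonal rows. For $x\neq y$ this gives
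\[
0=1+\sum_{(v,p)}\sum_{j=1}^{p-1}(v_x\overline{v_y})^j
=1+\sum_{(v,p)}(p-1)-\sum_{(v,p)\,:\,v_x\ne v_y}p,
\]
which is (\ref{eq:equidistant}).
\end{proof}

\section{Reduction to common orders}\label{sec:reduction}

In this section we derive Theorems \ref{thm:rao} and \ref{thm:saturated} from the following result, which is proved in Section \ref{sec:common}.

\begin{theorem}\label{thm:common}
For every finite set $P$ of primes there is a positive integer $c_P$ such that $c_Ps\in\DD_p$ for every $p\in P$ and every $P$-number $s$.
\end{theorem}

\subsection{Subspaces that suit every prime}

Let $m\ge2$ belong to $\DD_p$ for all $p\in P$, and let $K\ge1$. For $S\subseteq[K]$ define
\[
W_S=\bigotimes_{i=1}^K V_i\subseteq(\C^m)^{\otimes K},\qquad
V_i=\begin{cases}\one^\perp&\text{if }i\in S,\\ \C\one&\text{if }i\notin S.\end{cases}
\]
These spaces form an orthogonal decomposition of $(\C^m)^{\otimes K}$, and $\dim W_S=(m-1)^{|S|}$. So each of them has at most a fraction $(1-1/m)^K$ of the total dimension. Their definition does not involve any prime.

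\begin{lemma}\label{lem:sector}
For each $p\in P$ and $S\subseteq[K]$ there is a set $B_{p,S}$ of $(m-1)^{|S|}$ $p$-vectors such that $\{w^j\mid w\in B_{p,S}\}$ is an orthogonal basis of $W_S$ for each $1\le j<p$. Moreover, $B_{p,\emptyset}=\{\one\}$.
\end{lemma}

\begin{proof}
Let $h_1=\one,h_2,\dots,h_m$ be the columns of a normalized Butson matrix for $p$. By (\ref{eq:galois}), the vectors $h_2^j,\dots,h_m^j$ form an orthogonal basis of $\one^\perp$. Let $B_{p,S}$ consist of the products $h_{a_1}\otimes\dots\otimes h_{a_K}$ in which $a_i\ne1$ exactly for $i\in S$.
\end{proof}

\subsection{Filling the subspaces}

\begin{proposition}\label{prop:construction}
Let $2\in P$, and let $m$ and $K$ be as above. Let $b\ge1$ and $M_0\in\DD_2$ be such that $M_0/p^b\in\DD_2\cap\DD_p$ for every odd $p\in P$. Assign to each $S\subseteq[K]$ an arbitrary prime $\tau(S)\in P$, and put
\[
\beta_p=m^{-K}\sum_{S\,:\,\tau(S)=p}(m-1)^{|S|}.
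\]
Then there is a saturated array with $M=M_0m^K$ rows that satisfies (\ref{eq:equidistant}) and whose type $k$ satisfies
\begin{equation}\label{eq:share}
(p-1)k_p/M=(1-p^{-b})\beta_p\qquad\text{for every odd }p\in P.
\end{equation}
\end{proposition}

\begin{proof}
We first define, for each $p\in P$, a set $F_p$ of columns that fills $\C^{M_0}$ and contains $(\one,2)$. For $F_2$, take the columns of a normalized Hadamard matrix.

For odd $p$ we use the classical difference matrix construction. Put $r=M_0/p^b$ and $\zeta=e^{2\pi i/p}$, and identify $[M_0]$ with $\F_p^b\times[r]$. The $p$-ary columns of $F_p$ are
\[
(x,y)\mapsto\zeta^{\lambda\cdot x}h(y).
\]
Here $\lambda$ runs over one nonzero vector from each one-dimensional subspace of $\F_p^b$, and $h$ runs over the columns of a Butson matrix of order $r$ for $p$. The multiples $j\lambda$ with $1\le j<p$ cover each nonzero vector once. Together with (\ref{eq:galois}), this shows that these columns fill the space of functions that sum to zero over $x$ for each $y$. That space has dimension $(1-p^{-b})M_0$, and its orthogonal complement consists of the functions of $y$ alone. We fill the complement with the binary columns of a normalized Hadamard matrix of order $r$.

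Now let $S\subseteq[K]$. For every column $(v,\ell)\in F_{\tau(S)}$ and every $w\in B_{\ell,S}$, take the column $(v\otimes w,\ell)$. We have $(v\otimes w)^j=v^j\otimes w^j$. For fixed $v$ and $j$, these vectors form an orthogonal basis of $v^j\otimes W_S$, by Lemma \ref{lem:sector}. Hence the columns taken for $S$ fill $\C^{M_0}\otimes W_S$.

The spaces $\C^{M_0}\otimes W_S$ are mutually orthogonal, whatever primes are assigned to them. So all the columns together fill $\C^M$. The column $(\one,2)$ occurs for $S=\emptyset$, and Lemma \ref{lem:fill} applies. For odd $p$, the $p$-ary columns fill a space of dimension $(1-p^{-b})M_0\cdot\beta_pm^K$, which gives (\ref{eq:share}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saturated}]
Put $t=|P|$ and $m=2c_P$. Choose $b,K\ge1$ such that $3^{-b}$ and $\theta:=(1-1/m)^K$ are both at most $\varepsilon/(4t)$. Given a $P$-number $s$, let
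\[
M_0=c_P\,s\prod_{p\in P}p^b .
\]
By Theorem \ref{thm:common}, the hypotheses of Proposition \ref{prop:construction} hold. The number of rows is $M=M_0m^K=cs$, with $c$ independent of $s$ and $\alpha$.

Treat the odd primes $p\in P$ in turn. Assign unused sets $S$ to $p$ until either none is left or the next one would make $\beta_p$ exceed $\alpha_p$. Afterwards assign all remaining sets to $2$. Each set contributes at most $\theta$, and $\sum_p\alpha_p=1$. Hence $\alpha_p-\theta\le\beta_p\le\alpha_p$ for odd $p$. By (\ref{eq:share}), the share $(p-1)k_p/M$ differs from $\alpha_p$ by at most $\theta+3^{-b}\le\varepsilon/(2t)$.

All the shares add up to $1-1/M$, and $1/M\le\theta$. So the share of $2$ differs from $\alpha_2$ by at most $(t-1)\varepsilon/(2t)+\theta\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rao}]
Since $k_p=0$ is allowed, we may assume that $2,3\in P$. Put $t=|P|$ and fix $\eta>0$. Let $c$ be given by Theorem \ref{thm:saturated} for $\varepsilon=\eta/(1+t\eta)$.

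As $\log2/\log3$ is irrational, the ratio of consecutive $P$-numbers tends to $1$. So if $R=R(k)$ is large enough in terms of $P$ and $\eta$, there is a $P$-number $s$ such that $M=cs$ satisfies
\[
(1+t\eta)R\le M\le(1+\eta)(1+t\eta)R .
\]
Apply Theorem \ref{thm:saturated} to the probability vector
\[
\alpha_p=\frac{1}{1+t\eta}\left(\frac{(p-1)k_p}{R-1}+\eta\right).
\]
We obtain an array with $M$ rows whose type $k'$ satisfies
\[
(p-1)k'_p\ge(\alpha_p-\varepsilon)M=\frac{(p-1)k_p}{R-1}\cdot\frac{M}{1+t\eta}\ge(p-1)k_p .
\]
Deleting columns gives $M(k)\le(1+\eta)(1+t\eta)R(k)$. Since $\eta$ was arbitrary, the theorem follows with (\ref{eq:rao}).
\end{proof}

\section{Construction of common orders}\label{sec:common}

Fix a prime $p$. Our aim is to multiply orders in $\DD_p$ by arbitrarily high powers of another prime, while paying an extra factor only once. The object that we iterate is a pair of singular matrices.

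\begin{defn}
Let $L$ be a positive integer. An \textit{$L$-pair} of order $n$ consists of two $n\times n$ $p$-matrices $A$ and $B$ such that
\begin{equation}\label{eq:pair}
A^*B=0\qquad\text{and}\qquad A^*A+L\,B^*B=(L+1)n\,I .
\end{equation}
\end{defn}

\subsection{A first pair}

\begin{lemma}\label{lem:seed}
For every positive integer $L$ there is an $L$-pair.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:multiplier} there is a number $u$ such that $u$, $Lu$ and $m:=(L+1)u$ all belong to $\DD_p$. Let $U$ and $U'$ be Butson matrices of orders $Lu$ and $u$. Let $h_1,\dots,h_m$ be the columns of a Butson matrix of order $m$, and put $R_i=h_ih_i^*$. These are $p$-matrices, and
\[
R_i^*R_i=mR_i,\qquad R_i^*R_j=0\quad(i\ne j),\qquad \sum_{i=1}^mR_i=mI .
\]
Let $\Pi_r$ be the cyclic permutation matrix of order $r$, so that $\sum_{i=1}^r\Pi_r^i=J$. Define
\[
A=\sum_{i=1}^{u}\Pi_u^i\otimes U\otimes R_i,\qquad
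B=\sum_{i=1}^{Lu}\Pi_{Lu}^i\otimes U'\otimes R_{u+i}.
\]
In each sum, every position is covered by exactly one term. So $A$ and $B$ are $p$-matrices. Both consist of $Lu^2\times Lu^2$ blocks of size $m\times m$, and hence have order $n=Lu^2m$.

The two matrices use disjoint sets of the $R_i$, which gives $A^*B=0$. For the same reason the cross terms within each sum vanish:
\[
A^*A=Lum\;I\otimes\sum_{i\le u}R_i,\qquad
B^*B=um\;I\otimes\sum_{i>u}R_i .
\]
Therefore $A^*A+LB^*B=Lum^2I=(L+1)nI$.
\end{proof}

\subsection{The recursion}

Now let $L$ be a prime power with $L\equiv1\pmod p$. Let $\chi$ be a multiplicative character of $\F_L$ of order $p$, with $\chi(0)=0$. Put $C=(\chi(x-y))_{x,y\in\F_L}$. Then
\begin{equation}\label{eq:core}
JC=0\qquad\text{and}\qquad C^*C=LI-J .
\end{equation}
Indeed, the values of $\chi$ sum to zero. Moreover, if $y\ne y'$ and $x$ runs over $\F_L\setminus\{y,y'\}$, then $(x-y')/(x-y)$ runs over $\F_L\setminus\{0,1\}$. So the off-diagonal entries of $C^*C$ equal $-1$.

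\begin{lemma}\label{lem:recursion}
Let $L\equiv1\pmod p$ be a prime power. If there is an $L$-pair of order $n$, then
\begin{enumerate}
\item[(i)] there is an $L$-pair of order $Ln$, and
\item[(ii)] $(L+1)n\in\DD_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(A,B)$ be the given pair. For (i), put
\[
A'=J\otimes B,\qquad B'=C\otimes B+I\otimes A,
\]
where the first factors have order $L$. The matrix $C$ has zeros on its diagonal and $p$-th roots of unity elsewhere, so $A'$ and $B'$ are $p$-matrices. By (\ref{eq:pair}) and (\ref{eq:core}),
\begin{align*}
A'^*B'&=JC\otimes B^*B+J\otimes B^*A=0,\\
A'^*A'&=LJ\otimes B^*B,\\
B'^*B'&=(LI-J)\otimes B^*B+I\otimes A^*A=(L+1)nI-J\otimes B^*B .
\end{align*}
Hence $A'^*A'+LB'^*B'=(L+1)LnI$.

For (ii), put
\[
E=\begin{pmatrix}0&\one^T\\ \one&C\end{pmatrix},\qquad H=E\otimes B+I\otimes A .
\]
Then $H$ is a $p$-matrix of order $(L+1)n$. From (\ref{eq:core}) we get $E^*E=LI$. So
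\[
H^*H=I\otimes(LB^*B+A^*A)=(L+1)nI .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:powers}
For distinct primes $p$ and $\ell$ there is a positive integer $c_{p,\ell}$ such that $c_{p,\ell}\,\ell^{(p-1)j}\in\DD_p$ for all $j\in\Z_+$.
\end{proposition}

\begin{proof}
The prime power $L=\ell^{p-1}$ is $1$ modulo $p$. Lemma \ref{lem:seed} gives an $L$-pair, say of order $n$. Apply part (i) of Lemma \ref{lem:recursion} $j$ times, and then part (ii). This proves the claim with $c_{p,\ell}=(L+1)n$.
\end{proof}

\subsection{All primes at once}

\begin{proof}[Proof of Theorem \ref{thm:common}]
Enlarging $P$ only strengthens the statement, so assume that $2\in P$. Put
\[
a_p=\prod_{\ell\in P\setminus\{p\}}c_{p,\ell},\qquad a=\prod_{p\in P}a_p .
\]
Fix $p\in P$. Let $T_p$ be the finite set of numbers $\prod_{\ell\in P\setminus\{p\}}\ell^{e_\ell}$ with $0\le e_\ell<p-1$. By Lemma \ref{lem:multiplier} there is a $P$-number $u_p$ such that $(a/a_p)wu_p\in\DD_p$ for all $w\in T_p$.

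Every $P$-number can be written as $s=w\,p^{i}\prod_{\ell\ne p}\ell^{(p-1)j_\ell}$ with $w\in T_p$ and $i,j_\ell\in\Z_+$. Then
\[
au_ps=\Big(\frac{a}{a_p}wu_p\Big)\cdot p^i\cdot\prod_{\ell\in P\setminus\{p\}}\Big(c_{p,\ell}\,\ell^{(p-1)j_\ell}\Big).
\]
Each factor on the right lies in $\DD_p$, by the choice of $u_p$ and Proposition \ref{prop:powers}. So $au_ps\in\DD_p$ for every $P$-number $s$.

Since all the $u_\ell$ are themselves $P$-numbers, $c_P=a\prod_{\ell\in P}u_\ell$ has the required property.
\end{proof}

\section{Codes and table}\label{sec:codes}

Represent the letters of $[p]$ by the vertices of a regular simplex centered at the origin of $\mathbb{R}^{p-1}$, with squared norms $1-1/p$ and inner products $-1/p$. Words of type $n$ then become vectors in dimension $\sum_p(p-1)n_p$, and
\begin{equation}\label{eq:inner}
\langle x,y\rangle=D(n)-d_H(x,y),
\end{equation}
where $d_H$ is the Hamming distance. The Plotkin bound (\ref{eq:plotkin}) follows because the sum of the codewords has nonnegative squared norm.

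\begin{lemma}\label{lem:code}
Suppose that a saturated array of type $k$ has $M\ge2$ rows and satisfies (\ref{eq:equidistant}). Put $n_p=pk_p$. Then $D(n)=M-1$ and $N(n,M)=M$.
\end{lemma}

\begin{proof}
Repeat each $p$-ary column $p$ times. By (\ref{eq:equidistant}), the rows form a code of type $n$ with $M$ words and all distances equal to $M$. Furthermore, $D(n)=\sum_p(p-1)k_p=M-1$. So (\ref{eq:plotkin}) gives $N(n,M)\le M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:codes}]
Let $\alpha$ be the probability vector proportional to $((1-1/p)\gamma_p)_{p\in P}$. Apply Theorem \ref{thm:saturated} with an error $\varepsilon'$. The resulting array comes from Proposition \ref{prop:construction}, so Lemma \ref{lem:code} applies with $d=M$. The code satisfies
\[
|n_p/M-\alpha_p\,p/(p-1)|\le2\varepsilon' .
\]
The vector $(\alpha_p\,p/(p-1))_p$ is proportional to $\gamma$, and its entries have sum between $1$ and $2$. So the conclusion holds once $\varepsilon'$ is small enough in terms of $\varepsilon$ and $|P|$.
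\end{proof}

\subsection{Binary/ternary codes}

It is classical that $12\in\DD_2\cap\DD_3$ and $36\in\DD_2$; see \cite[Chapters 6 and 7]{hedayat}. So Proposition \ref{prop:construction} applies to $P=\{2,3\}$ with $m=12$, $M_0=36$ and $b=1$. It gives
\begin{equation}\label{eq:explicit}
M=36\cdot12^K,\qquad k_3=12\sum_{S\,:\,\tau(S)=3}11^{|S|},\qquad k_2=M-1-2k_3 .
\end{equation}

\begin{theorem}
Let $K\ge10$ and $M=36\cdot12^K$. For every integer $s$ with $0\le s\le(12^K-1)/11$,
\[
N(2M-2-528s,\;396s,\;M)=M .
\]
\end{theorem}

\begin{proof}
Consider the numbers $11^{|S|-1}$ for nonempty $S\subseteq[K]$. Their sum is $(12^K-1)/11$. Each value except the largest occurs at least $K\ge10$ times. So each of these numbers exceeds the sum of all smaller ones by at most $1$. By induction, every $s$ in the stated range is a sum of some of them. Assign the prime $3$ to the corresponding sets and $2$ to all others. Then $k_3=132s$ in (\ref{eq:explicit}), and Lemma \ref{lem:code} finishes the proof.
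\end{proof}

Table \ref{table:values} lists some instances of (\ref{eq:explicit}) with $K=1,2$. Three of them have a ternary share strictly between $1/2$ and $2/3$.

\begin{table}[ht]
\centering\small
\caption{Saturated arrays and the resulting values of $N(n_2,n_3,d)$}\label{table:values}
\vspace{1ex}
\begin{tabular}{rrrr|rrrr}
\hline
$M$&$k_2$&$k_3$&$2k_3/M$&$n_2$&$n_3$&$d$&$N(n_2,n_3,d)$\\ \hline
432&407&12&0.056&814&36&432&432\\
432&167&132&0.611&334&396&432&432\\
5184&4655&264&0.102&9310&792&5184&5184\\
5184&2279&1452&0.560&4558&4356&5184&5184\\
5184&2255&1464&0.565&4510&4392&5184&5184\\ \hline
\end{tabular}
\end{table}

\subsection{Smaller distances}

Closer to $d=D(n)$, mixing does have a price. The next proposition adapts Rankin's argument \cite{rankin} on vectors with nonpositive inner products.

\begin{proposition}\label{prop:rankin}
Let $n_2,n_3\ge1$ and $D=n_2/2+2n_3/3$. If $d>D$, then $N(n_2,n_3,d)\le n_2+2n_3+1$. If $d=D$, then $N(n_2,n_3,d)\le\frac43(n_2+2n_3)$.
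\end{proposition}

\begin{proof}
By (\ref{eq:inner}), distinct codewords have nonpositive inner products. Join two codewords if their inner product is negative. Different components of this graph span orthogonal subspaces.

Consider a nontrivial linear relation $\sum c_xx=0$ within one component. The vector
\[
z=\sum_{c_x>0}c_xx=\sum_{c_y<0}|c_y|y
\]
has $\langle z,z\rangle\le0$, so $z=0$. A codeword outside the support of a nonnegative relation is orthogonal to every word in that support. By connectedness, all the $c_x$ are therefore nonzero and have the same sign. Hence the relations within a component form a space of dimension at most one.

If $d>D$, the graph is connected, and the first bound follows. Now let $d=D$, and consider a component that has a relation, scaled so that $\sum c_x=1$. In a ternary coordinate each letter has total weight $1/3$. In a binary coordinate each letter has total weight $1/2$. This is impossible with at most three words. So a code of size $N$ has at most $N/4$ such components, and $N\le n_2+2n_3+N/4$.
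\end{proof}

For $d-D\in\{1/6,1/3\}$, the right side of (\ref{eq:plotkin}) is at least $\frac32n_2+2n_3+1$. So at these distances no code with both binary and ternary coordinates meets the Plotkin bound.

\section{Appendix}

We prove Theorem \ref{thm:dld}. As in \cite{delauneydawson}, the idea is to produce the signs of a Hadamard matrix by quadratic Gauss sums. Since $p\in\DD_p$, it suffices to treat $b=2h$.

Let $H$ be a Hadamard matrix of order $h$, and let $\zeta=e^{2\pi i/p}$. Choose $\delta\in\F_p$ such that $1-4\delta$ is a nonsquare. For $z=(x_1,y_1,\dots,x_h,y_h)\in\F_p^{2h}$ and $r,c\in[h]$, define
\[
Q_r(z)=x_r^2+\sum_{i=1}^hx_iy_i,\qquad Q'_c(z)=\delta\sum_{i\,:\,H_{ic}=-1}y_i^2 .
\]
The form $Q_r+Q'_c$ is a sum of $h$ nondegenerate forms in separate pairs of variables. Each of these is one of
\[
xy,\qquad x(x+y),\qquad y(x+\delta y),\qquad x^2+xy+\delta y^2 .
\]
The last one occurs once if $H_{rc}=-1$, and does not occur otherwise.

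For the first three forms $f$ we have $\sum_{x,y}\zeta^{f(x,y)}=p$. The last form is the norm form of $\F_{p^2}$. It vanishes once and takes each nonzero value $p+1$ times, so its sum is $-p$. Completing the square now shows that, for every $w\in\F_p^{2h}$,
\begin{equation}\label{eq:gauss}
p^{-h}H_{rc}\sum_z\zeta^{Q_r(z)+Q'_c(z)+w\cdot z}\quad\text{is a $p$-th root of unity.}
\end{equation}

Let $F=(\zeta^{u\cdot z})_{u,z\in\F_p^{2h}}$. Put $X_r=F\operatorname{diag}(\zeta^{Q_r(z)})$ and $Y_c=\operatorname{diag}(\zeta^{Q'_c(z)})F$. Each of these is $p^h$ times a unitary matrix. Consider
\[
G=p^{-h}\operatorname{diag}(X_1,\dots,X_h)\,(H\otimes I)\,\operatorname{diag}(Y_1,\dots,Y_h).
\]
Its entry in row $(r,u)$ and column $(c,v)$ is the number in (\ref{eq:gauss}) with $w=u+v$. So $G$ is a $p$-matrix of order $hp^{2h}$. Finally, $G^*G=hp^{2h}I$, as required.

\end{document}
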